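\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\LIF}{\mathrm{LIF}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\title{On the Accuracy Margin Needed for Extremal Sparsity\\ of Leaky Integrate-and-Fire}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moser and Lunglmayr showed that integrate-and-fire without leakage yields a sparsest spike train in the Alexiewicz ball around its input. We extend this theorem to every leakage $\alpha\ge0$, at the price of an explicit accuracy margin. For unit spikes on $[0,T]$, leaky integrate-and-fire (LIF) with firing level $1+\min\{2(1-e^{-\alpha T}),1/2\}$ is at least as sparse as every spike train in the unit ball. No causal encoder achieves this with a smaller error bound, even with randomization. For arbitrarily long discrete signals with leak factor $0<\beta<1$, the optimal level is $1+\beta/(1+\beta)$. Without a margin, LIF exceeds the minimum by at most the number of sign changes of the input. For long independent inputs uniform on $[-K,K]$, $K\ge1$, and fixed positive leakage, it attains the minimum only with exponentially small probability.
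\end{abstract}

\section{Introduction}
An event-based sensor spends energy on each spike it emits. It is therefore natural to ask whether Leaky Integrate-and-Fire (LIF), the standard model of such a sensor, emits as few spikes as its accuracy permits. Moser and Lunglmayr~\cite{ML} made this question precise by measuring accuracy in the weighted Alexiewicz norm, in which LIF acts as a quantizer~\cite{MLtop}. Their main result~\cite[Theorem~3]{ML}, restated in~\cite[Theorem~2]{MWL}, says that for zero leakage the output has the least $l_1$-norm among all spike trains with sub-threshold error. For positive leakage they give an alternating signal on which this fails, and experiments on about ten time steps which suggest that it holds with high probability. We are not aware of an extremal sparsity theorem for spike trains with positive leakage.

In this paper we prove such a theorem and determine the accuracy that has to be given up for it. Take the spike amplitude as the unit, and let $\alpha$ be the leakage and $[0,T]$ the time window. Our main result, Theorem~\ref{th:main}, has the following two forms.
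\begin{itemize}
\item Standard LIF is at least as sparse as every spike train with error below $\max\{e^{-\alpha T},1/2\}$.
\item LIF with its firing level raised to $1+\min\{2(1-e^{-\alpha T}),1/2\}$ is at least as sparse as every spike train with error below $1$.
\end{itemize}
For $\alpha=0$ both reduce to the theorem of~\cite{ML}. For all $\alpha,T>0$ both constants are optimal among causal encoders. In discrete time with $\beta=e^{-\alpha}<1$, the optimal constants for arbitrarily long signals are $1/(1+\beta)$ and $1+\beta/(1+\beta)$.

For real amplitudes and zero leakage, the problem is that of uniform approximation with minimal total variation, which is connected to the play operator~\cite{Lo,GL}. Yi and Zhang~\cite{YZ} compare causal tracking with the best tracking in hindsight, in a model where a message may carry an arbitrary value. We borrow two general ideas from competitive analysis~\cite{ST}: counting by a potential function, and granting the causal algorithm extra resources. Our lower bounds develop the alternating example of~\cite[Section~5]{ML}.

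Section~\ref{s:pre} introduces the model. Section~\ref{s:ball} bounds the excess of standard LIF by the number of its sign reversals, which gives exact extremality for one-signed inputs at every leakage. Section~\ref{s:main} contains the main theorem and its optimality. Section~\ref{s:below} studies smaller margins in discrete time. There $\beta=1/2$ turns out to be the only leak factor in $(0,1)$ for which every positive margin allows a deterministic causal encoder to be sparsest up to a constant factor. We also show that, for independent uniform inputs, the high probability observed in~\cite{ML} does not persist on long signals.

\section{Mathematical Preliminaries}\label{s:pre}
We normalize the threshold $\vartheta$ of~\cite{ML} to $1$. The general case follows by scaling. In \emph{continuous time}, a signal $f$ is a bounded measurable function on $[0,T]$ plus finitely many Dirac impulses. A spike train is a finite sum $s=\sum_j s_j\delta_{t_j}$ with distinct times and $s_j\in\Z$, and $\|s\|_1=\sum_j|s_j|$. In \emph{discrete time}, signals and spike trains are supported on $\{1,\dots,n\}$, and we put $T=n-1$ and $\beta=e^{-\alpha}$. For $0\le\alpha<\infty$ the leaky integral is
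\[
A_\alpha f(t)=\int_{[0,t]}e^{-\alpha(t-\tau)}f(\tau)\,d\tau,
\qquad\text{respectively}\qquad
(A_\alpha f)_k=\sum_{j\le k}\beta^{k-j}f_j,
\]
and the weighted Alexiewicz norm is $\|f\|_{A,\alpha}=\sup_t|A_\alpha f(t)|$. We write
\[
B_\rho(f)=\{\text{spike trains } r:\ |A_\alpha(f-r)(t)|<\rho\text{ for all }t\},
\qquad
\opt_\rho(f)=\min_{r\in B_\rho(f)}\|r\|_1,
\]
with $\min\emptyset=\infty$. The set $B_\rho(f)$ contains all spike trains in the open Alexiewicz ball of radius $\rho$, and in discrete time no others. We use the pointwise inequality because the error of LIF has supremum exactly $1$ when the threshold is reached continuously. The members of $B_\rho(f)$ may depend on the whole signal.

LIF with \emph{firing level} $h\ge1$ produces a spike train $s=\LIF^h_\alpha(f)$ with potential $u=A_\alpha(f-s)$. Let $z(t)$ be the potential after the input at time $t$ has arrived and before a spike at $t$ is subtracted. Whenever $|z(t)|\ge h$, the neuron emits the amplitude
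\[
\sgn(z(t))\,\big(\lfloor |z(t)|-h\rfloor+1\big),
\]
that is, just enough unit spikes to return to $(-h,h)$. Between impulses and spikes the potential moves at bounded speed, so there are finitely many spikes. By construction,
\begin{equation}\label{eq:reset}
|u(t)|<h\ \text{ for all }t,\qquad
\sigma\,u(t)\ge h-1\ \text{ if $s$ has a spike of sign $\sigma$ at $t$}.
\end{equation}
The case $h=1$ is the standard LIF of~\cite{ML}, denoted by $\LIF_\alpha$.

An \emph{encoder} $Q$ maps signals to spike trains. It is \emph{causal} if its output up to time $t$ depends only on its input up to time $t$. It has \emph{accuracy} $h$ if $Q(f)\in B_h(f)$ for all $f$. A \emph{randomized} causal encoder of accuracy $h$ is a random choice of such a map, made independently of $f$. In particular, $\LIF^h_\alpha$ is causal and has accuracy $h$. Finally, $\langle x\rangle$ denotes the distance from $x$ to $\Z$.

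\section{Spike Trains in the Alexiewicz Ball}\label{s:ball}
\subsection{Comparing LIF with Another Spike Train}
The proof in~\cite{ML} uses the identity $\LIF_0=A_0^{-1}\circ q\circ A_0$, where $q$ rounds towards zero. This identity can fail for signed inputs: for $f=(1,-1/2)$ its two sides are $(1,0)$ and $(1,-1)$. We work instead with the difference of two errors, from which the input cancels. This also gives an independent proof of the zero-leakage theorem.

\begin{lemma}\label{lem:d}
Let $s=\LIF^h_\alpha(f)$ and $r\in B_\rho(f)$. Let $t_1<\dots<t_m$ be the times at which $r$ or $s$ has a spike, with amplitudes $r_j$ and $s_j$. Put $d_j=A_\alpha(r-s)(t_j)$, $d_0=0$, $b_1=0$, and $b_j=e^{-\alpha(t_j-t_{j-1})}$ for $j\ge2$. Then
\begin{gather}
x_j:=d_j+s_j=b_jd_{j-1}+r_j,\qquad |d_j|<h+\rho,\label{eq:rec}\\
\sgn(s_j)\,d_j>h-\rho-1\qquad\text{if }s_j\ne0.\label{eq:fire}
\end{gather}
\end{lemma}
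\begin{proof}
The recursion follows from the definition of $A_\alpha$. Moreover $A_\alpha(r-s)=u-v$, where $v=A_\alpha(f-r)$ satisfies $|v|<\rho$. Both inequalities now follow from~\eqref{eq:reset}.
\end{proof}

\subsection{Sparsity Bounds for Standard LIF}
We begin without any margin. Let $R(s)$ be the number of \emph{reversals} of $s$, that is, of pairs of consecutive nonzero spikes with opposite signs. We say that $f$ has at most $Z$ sign changes if time can be split into at most $Z+1$ intervals on each of which $f$, including its impulses, is nonnegative or nonpositive.

\begin{theorem}[Sparsity Bounds]\label{th:rev}
For every $\alpha\ge0$ and every signal $f$, in continuous or discrete time, $s=\LIF_\alpha(f)$ satisfies
\begin{equation}\label{eq:rev}
\opt_1(f)\le\|s\|_1\le\opt_1(f)+R(s).
\end{equation}
If $f$ has at most $Z$ sign changes, then $R(s)\le Z$. In particular, $\|s\|_1=\opt_1(f)$ if $f\ge0$ or $f\le0$.
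\end{theorem}
\begin{proof}
The first inequality holds because $s\in B_1(f)$. For the second, assume $s\ne0$ and apply Lemma~\ref{lem:d} to $r\in B_1(f)$. The function $\Phi(x)=\lceil\operatorname{dist}(x,[-1,0])\rceil$ equals $\lceil x\rceil$ for $x>-1$. For $b\in[0,1]$ and $k\in\Z$ it satisfies
\[
\Phi(bx)\le\Phi(x),\qquad \Phi(x+k)\le\Phi(x)+|k|,\qquad \Phi(-x)=\Phi(x-1)\le\Phi(x)+1 .
\]
Let $\sigma_j$ be the sign of the last spike of $s$ up to $t_j$. If there is none, and for $j=0$, use the sign of the first spike of $s$. When $s_j\neq0$, \eqref{eq:fire} gives $\sigma_jd_j>-1$. Hence, for every $j$,
\[
\Phi(\sigma_jd_j)+|s_j|=\Phi(\sigma_jx_j)
\le\Phi(\sigma_{j-1}d_{j-1})+|r_j|+1_{\{\sigma_j\ne\sigma_{j-1}\}} .
\]
Summation yields $\|s\|_1\le\|r\|_1+R(s)$.

The potential starts at zero, so up to the first spike $f$ must have some mass of the sign of that spike. For a reversal at times $t<t'$, \eqref{eq:reset} shows in the same way that $f$ has mass in $(t,t']$ of the sign of the spike at $t'$. This gives $R(s)+1$ disjoint successive intervals containing mass of alternating signs. Therefore $R(s)\le Z$.
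\end{proof}

In discrete time with $0<\beta<1$, the upper bound in~\eqref{eq:rev} is attained for every sign pattern $\sigma_1,\dots,\sigma_L\in\{\pm1\}$. Indeed, the input $f=(\sigma_1/2,\ (1-\beta/2)\sigma_1,\ \sigma_2,\dots,\sigma_L)$ gives $s=(0,\sigma_1,\dots,\sigma_L)$. Form $r$ by moving the first spike to time $1$ and deleting each spike whose sign differs from that of its predecessor in $s$. The error $v$ of $r$ has $v_1=-\sigma_1/2$ and $\sigma_1v_2=1-\beta$. For $j\ge2$, the number $\sigma_jv_{j+1}$ equals $\beta|v_j|$ if $\sigma_j=\sigma_{j-1}$, and $1-\beta|v_j|$ otherwise. It thus stays in $(0,1)$, so $r\in B_1(f)$ and $\|r\|_1=\|s\|_1-R(s)$.

\section{Extremal Sparsity Property of Leaky Integrate-and-Fire}\label{s:main}
A sufficient \emph{margin} $h-\rho$ removes the term $R(s)$ for all signals. Put
\[
c=\tfrac12\ \text{ in continuous time},\qquad c=\frac{\beta}{1+\beta}\ \text{ in discrete time}.
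\]

\begin{theorem}[Extremal Sparsity Property of LIF]\label{th:main}
Let $\alpha\ge0$, $h\ge1$ and $\rho>0$ satisfy
\begin{equation}\label{eq:margin}
h-\rho\ \ge\ \min\big\{(\lceil2h\rceil-1)(1-e^{-\alpha T}),\ c\big\}.
\end{equation}
Then $\|\LIF^h_\alpha(f)\|_1\le\opt_\rho(f)$ for every signal $f$. In particular,
\begin{align}
\|\LIF_\alpha(f)\|_1&\le\opt_{\rho^*}(f), & \rho^*&=\max\{e^{-\alpha T},\,1-c\},\label{eq:rho}\\
\|\LIF^{h^*}_\alpha(f)\|_1&\le\opt_1(f), & h^*&=1+\min\{2(1-e^{-\alpha T}),\,c\}.\label{eq:h}
\end{align}
\end{theorem}
\begin{proof}
Let $r\in B_\rho(f)$, put $\eps=h-\rho$, and use the notation of Lemma~\ref{lem:d}. We treat the two terms of the minimum separately.

\emph{Case 1: $\eps\ge M(1-e^{-\alpha T})$, where $M=\lceil2h\rceil-1$.}
Consider the integers $N_j=\sum_{i\le j}(r_i-s_i)$, with $N_0=0$, and the leaked amounts $g_j=N_j-d_j$. By~\eqref{eq:rec},
\[
g_1=0,\qquad g_j=b_jg_{j-1}+(1-b_j)N_{j-1}\quad(j\ge2).
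\]
We claim that
\begin{equation}\label{eq:ind}
|g_j|\le M\big(1-e^{-\alpha(t_j-t_1)}\big)\qquad\text{and}\qquad |N_j|\le M .
\end{equation}
The first bound holds for $j=1$. Whenever it holds for $j$, we have $|g_j|\le\eps$ and so $|N_j|<h+\rho+\eps=2h$. As $N_j$ is an integer, the second bound follows. The two bounds for $j$ give
\[
|g_{j+1}|\le b_{j+1}M\big(1-e^{-\alpha(t_j-t_1)}\big)+(1-b_{j+1})M=M\big(1-e^{-\alpha(t_{j+1}-t_1)}\big),
\]
which proves~\eqref{eq:ind} by induction.

If $s_j\ne0$, then \eqref{eq:fire} and $|g_j|\le\eps$ give $\sgn(s_j)N_j>-1$, hence $\sgn(s_j)N_j\ge0$. So for every $j$,
\[
|N_j|+|s_j|=|N_j+s_j|=|N_{j-1}+r_j|\le|N_{j-1}|+|r_j| .
\]
Summation yields $\|s\|_1\le\|r\|_1$.

\emph{Case 2: $\eps\ge c$.}
Let $b=1$ in continuous time and $b=\beta$ in discrete time. Then $b_j\le b$ and $b(1-c)=c$. The function $\varphi(x)=\lceil|x|-c\rceil$ is nonnegative, nondecreasing in $|x|$, and zero on $[-c,c]$. It satisfies $\varphi(x+k)\le\varphi(x)+|k|$ for $k\in\Z$. We claim that
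\begin{equation}\label{eq:pot}
\varphi(bd_j)+|s_j|\ \le\ \varphi(x_j)\ \le\ \varphi(bd_{j-1})+|r_j| .
\end{equation}
The right inequality follows from~\eqref{eq:rec}, and the left one is clear if $s_j=0$. By symmetry it remains to consider $s_j\ge1$. Then $d_j>c-1$ by~\eqref{eq:fire}, so $x_j>0$ and $\varphi(x_j)=s_j+\lceil d_j-c\rceil$. If $d_j\ge0$, then $\lceil d_j-c\rceil=\varphi(d_j)\ge\varphi(bd_j)$. If $c-1<d_j<0$, then $\lceil d_j-c\rceil=0$, and also $\varphi(bd_j)=0$ because $|bd_j|\le b(1-c)=c$. This proves~\eqref{eq:pot}, and summation again yields $\|s\|_1\le\|r\|_1$.

Finally, $\lceil2h\rceil-1$ equals $1$ for $h=1$ and is at most $2$ for $h\le3/2$. This gives \eqref{eq:rho} and~\eqref{eq:h}.
\end{proof}

For $\alpha=0$ we have $\rho^*=h^*=1$ and recover $\|\LIF_0(f)\|_1=\opt_1(f)$. On long continuous windows \eqref{eq:h} is the informative form, since for bounded $f$ the set $B_{1/2}(f)$ contains no nonzero spike train.

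As in~\cite{ML}, differentiation transfers the result to Send-on-Delta (SOD). By leaky SOD with level $h$ we mean the following rule. A reference value starts at $0$, decays at rate $\alpha$, and is moved one unit towards the signal $F$ whenever their distance reaches $h$.

\begin{corollary}[Extremal Sparsity Property of Leaky SOD]
Let $F:[0,T]\to\mathbb R$ be Lipschitz with $F(0)=0$. Leaky SOD with level $h^*$ makes at most $\|r\|_1$ updates, for every spike train $r$ with $|F-A_\alpha r|<1$ on $[0,T]$.
\end{corollary}
\begin{proof}
The signal $f=F'+\alpha F$ is bounded and $A_\alpha f=F$. The updates are the spikes of $\LIF^{h^*}_\alpha(f)$, so \eqref{eq:h} applies.
\end{proof}

\subsection{Optimality of the Margins}
The margins in \eqref{eq:rho} and~\eqref{eq:h} are forced by causality alone. The proof is given in Appendix~A.

\begin{theorem}[Optimality among Causal Encoders]\label{th:sharp}
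Let $\alpha>0$ and $h\ge\rho>1/2$.
\begin{itemize}
\item[(a)] In continuous time, suppose that $h-\rho<\min\{\lfloor2\rho\rfloor(1-e^{-\alpha T}),1/2\}$. Then for no finite $C>0$ is there a randomized causal encoder of accuracy $h$ with $\E\|Q(f)\|_1\le C\,\opt_\rho(f)$ for all $f$.
\item[(b)] In discrete time, suppose that $h-\rho<\beta/(1+\beta)$. Then for all sufficiently large $n$ there is no randomized causal encoder of accuracy $h$ with $\E\|Q(f)\|_1\le\opt_\rho(f)$ for all $f$.
\end{itemize}
\end{theorem}

Taking $h=1$ or $\rho=1$ shows that no causal encoder improves on $\rho^*$ or $h^*$. In continuous time this holds for all $\alpha,T>0$, even if an arbitrary constant factor in sparsity is allowed. In discrete time it holds for bounds that are uniform in $n$.

\section{Sparsity below the Critical Margin}\label{s:below}
In this section time is discrete and $0<\beta<1$.

\subsection{Sparsity up to a Constant Factor}
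Part~(b) of Theorem~\ref{th:sharp} leaves room for constant factors. Call $\eps\ge0$ \emph{sufficient} if there is a constant $C$ such that, for every $n$, some deterministic causal encoder of accuracy $1+\eps$ satisfies $\|Q(f)\|_1\le C(\opt_1(f)+1)$ for all $f$. Define
\[
\kappa=\begin{cases}\dfrac{1-2\beta}{1-\beta},&\beta\le\frac12,\\[2ex] \dfrac{2\beta-1}{1+\beta},&\beta\ge\frac12,\end{cases}
\qquad\qquad
\mu=\begin{cases}\min\{\beta/2,\ \kappa\},&\beta\le\frac12,\\[1ex] \beta-\frac12,&\beta\ge\frac12.\end{cases}
\]

\begin{theorem}[Constant-Factor Sparsity]\label{th:const}
Every $\eps>\kappa$ is sufficient, and for $\beta=1/2$ one may take $C=1+8/\eps$. Neither $\eps=0$ nor any $\eps<\mu$ is sufficient.
\end{theorem}

The proof is given in Appendix~B. Together with Theorem~\ref{th:main}, this places the infimum of the sufficient margins between $\mu$ and $\min\{\kappa,c\}\le2\mu$. The infimum equals $\kappa$ for $(5-\sqrt{17})/2\le\beta\le1/2$, and it vanishes exactly when $\beta=1/2$. At that value, a correction by two units leaks to exactly one unit in the next step, and can then be undone without residue.

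\subsection{Random Signals}
Let $f_1,f_2,\dots$ be independent and uniform on $[-K,K]$, with $K\ge1$. Let $P_n$ be the probability that $\|\LIF_\alpha(f)\|_1=\opt_1(f)$ for $f=(f_1,\dots,f_n)$.

\begin{theorem}[Probability of Extremal Sparsity]\label{th:random}
For $0<\beta<1$ and $K\ge1$ there is $a=a(\beta,K)>1$ such that, for all $n$,
\[
1-2n\min\Big\{2(1-\beta^{n-1}),\ \frac{\beta}{1+\beta}\Big\}\ \le\ P_n\ \le\ 4a^{-n}.
\]
\end{theorem}

The proof is given in Appendix~C. For fixed length, extremality thus has probability close to one when the leakage is very weak or very strong. For fixed leakage, it becomes exponentially unlikely as the length grows.

\section{Conclusion}
The extremal sparsity of integrate-and-fire extends to every leakage once the firing level is raised by an explicit margin, which never exceeds half a spike amplitude. No causal encoder manages with a smaller margin, either on a given continuous window or on discrete signals of unbounded length. Without a margin, LIF loses at most one unit spike per reversal. Two discrete-time quantities are not determined exactly here: the optimal margin for a fixed length $n$, and the margin for constant-factor sparsity, which for general $\beta$ we locate only within a factor of two.

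\section*{Appendix A: Proof of Theorem~\ref{th:sharp}}
In the appendices, $s$ is the output of the encoder and $r$ is a competing spike train. We write
\[
u=A_\alpha(f-s),\qquad v=A_\alpha(f-r),\qquad d=u-v=A_\alpha(r-s).
\]
In this appendix $\eps=h-\rho$, and we suppose that an encoder with the stated guarantee exists.

\paragraph{Part (a).}
Let $M=\lfloor2\rho\rfloor\ge1$. Choose $t_0\in(0,T)$ with $\eps<M(1-e^{-\alpha t_0})<1/2$, so that $\langle Me^{-\alpha t_0}\rangle>\eps$. Let $r$ consist of $M$ positive unit spikes at distinct times in $(0,t_0)$, so close to $0$ that $\langle A_\alpha r(t_0)\rangle>\eps$. Then $\|r\|_{A,\alpha}<2\rho$. For $M=1$ this holds because $\rho>1/2$, and for $M\ge2$ because leakage gives $\|r\|_{A,\alpha}<M$.

Both $0$ and $r$ therefore belong to $B_\rho(r/2)$. In particular $\opt_\rho(r/2)=0$, so $Q(r/2)=0$ almost surely. Choose $\eta\in(0,\rho)$ and $\Delta\in(0,T-t_0)$ with
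\[
\langle A_\alpha r(t_0)\rangle-\alpha\Delta(h+\rho)>\eps+\eta .
\]
For an arbitrary $L$, take $\tau_1<\dots<\tau_L$ in $(t_0,t_0+\Delta)$. Obtain $f$ from $r/2$ by adding impulses at these times, with weights chosen successively so that $v(\tau_i)=(-1)^i(\rho-\eta)$. After each of them $|v|$ decays, so $r\in B_\rho(f)$ and $\opt_\rho(f)\le M$.

By causality, $s=Q(f)$ almost surely vanishes on $[0,t_0]$, and then $d(t_0)=A_\alpha r(t_0)$. For $t_0\le t\le t_0+\Delta$, the number $d(t)-d(t_0)+\alpha\int_{t_0}^td(\tau)\,d\tau$ is the total amplitude of $r-s$ on $(t_0,t]$, which is an integer. Since $|d|<h+\rho$, it follows that
\[
|d(t)|\ge\langle d(t)\rangle>\eps+\eta .
\]
On the other hand, $(-1)^id(\tau_i)<h-(\rho-\eta)=\eps+\eta$. Hence $(-1)^id(\tau_i)<0$ for all $i$. Leakage cannot change the sign of $d$, and $r$ has no spikes after $t_0$. So $s$ has a spike in every interval $(\tau_i,\tau_{i+1}]$, and $\E\|s\|_1\ge L-1$. This is a contradiction for $L>CM+1$.

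\paragraph{Part (b).}
Let $a_k=(1-(-\beta)^k)/(1+\beta)$. Then $a_0=0$, $a_{k+1}=1-\beta a_k$, and $\beta a_k\to c$, with $\beta a_k>c$ for odd $k$. Choose $\eta\in(0,\rho)$ with $\eps+\eta<c$, and then $m$ with $\beta a_{2m}>\eps+\eta$. Let $n\ge2m+1$.

Let $r$ have positive unit spikes at $1,3,\dots,2m-1$. Define $f_1,\dots,f_{2m+1}$ by prescribing
\[
v_{2i-1}=-\tfrac12,\qquad v_{2i}=\rho-\eta\quad(1\le i\le m),\qquad v_{2m+1}=-(\rho-\eta),
\]
and let all later inputs vanish. For $k\le2m+1$, let $f^{(k)}$ be $f$ with the entries after $k$ set to zero. The spikes of $r$ strictly before $k$ form a member of $B_\rho(f^{(k)})$, because omitting a spike at $k$ changes the error there from $-1/2$ to $1/2$. Thus $\opt_\rho(f^{(k)})\le\lfloor k/2\rfloor$. By causality, $s=Q(f)$ satisfies
\begin{equation}\label{eq:budget}
\E\sum_{i\le k}|s_i|\le\lfloor k/2\rfloor\qquad(k\le2m+1).
\end{equation}

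We show by induction on $k\le 2m+1$ that almost surely $s_k=0$ for odd $k$ and $s_k=1$ for even $k$. If this holds before $k$, then $d_{k-1}=(-1)^ka_{k-1}$. For odd $k$, \eqref{eq:budget} forces $s_k=0$. For even $k$,
\[
u_k+s_k=v_k+\beta d_{k-1}=\rho-\eta+\beta a_{k-1}>h .
\]
So $s_k\ge1$, and \eqref{eq:budget} forces $s_k=1$. This completes the induction. At the last step we obtain $u_{2m+1}=-(\rho-\eta)-\beta a_{2m}<-h$, which contradicts the accuracy of $Q$. \hfill$\square$

\section*{Appendix B: Proof of Theorem~\ref{th:const}}
\paragraph{Margins $\eps>\kappa$.}
By Theorem~\ref{th:main} we may assume $\eps\le1/2$. We start from the real-valued minimizer of~\cite[Lemma~3]{ML}. Put $w_0=0$, let $w_k$ be the point of $[-1,1]$ nearest to $\beta w_{k-1}+f_k$, and set $p_k=\beta w_{k-1}+f_k-w_k$. Then $w=A_\alpha(f-p)$.

For $r\in B_1(f)$, put $y=w-v=A_\alpha(r-p)$. If $p_k\ne0$, then $w_k=\sgn p_k$, so $y_k$ has the sign of $p_k$. Hence $|y_k|+|p_k|=|\beta y_{k-1}+r_k|\le|y_{k-1}|+|r_k|$ for all $k$, which gives $\|p\|_1\le\opt_1(f)$.

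We round $p$ causally. Put $D_0=0$, let $\xi_k\in(-1/2,1/2]$ be congruent to $\beta D_{k-1}+p_k$ modulo $1$, and set
\[
D_k=\begin{cases}\xi_k,&|w_k+\xi_k|<1+\eps,\\ \xi_k-2\sgn\xi_k,&\text{otherwise},\end{cases}
\qquad s_k=\beta D_{k-1}+p_k-D_k\in\Z .
\]
Then $D=A_\alpha(p-s)$ and $u=w+D$. In the second case $|\xi_k|\ge\eps$, and $w_k+\xi_k$ has the sign of $\xi_k$ and modulus in $[1+\eps,3/2]$, so that $|u_k|\le1-\eps$. The encoder therefore has accuracy $1+\eps$.

The condition $\eps>\kappa$ is equivalent to
\[
\gamma:=\max\big\{\beta,\ |\beta+(1-2\beta)/\eps|\big\}<1 .
\]
In both cases $|D_k|\le2|\xi_k|/\eps$ and $\langle\beta D_k\rangle\le\gamma|\xi_k|$. In the second case the latter follows from
\[
\langle\beta D_k\rangle\le\big|\beta|\xi_k|+1-2\beta\big|=|\xi_k|\,\big|\beta+(1-2\beta)/|\xi_k|\big|
\]
and $|\xi_k|\ge\eps$. Consequently $|\xi_k|\le\gamma|\xi_{k-1}|+|p_k|$, with $\xi_0=0$, and so $\sum_k|\xi_k|\le\|p\|_1/(1-\gamma)$. We conclude that
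\[
\|s\|_1\le\|p\|_1+2\sum_k|D_k|\le\Big(1+\frac{4}{\eps(1-\gamma)}\Big)\opt_1(f).
\]
For $\beta=1/2$ we have $\gamma=1/2$, and the factor is $1+8/\eps$.

\medskip
For the negative statements, fix a deterministic causal encoder of accuracy $1+\eps$. We construct $f$ step by step so that $\opt_1(f)\le1$, while $\|s\|_1$ grows linearly in $n$ at a rate depending only on $\beta$ and $\eps$.

\paragraph{The margin $\eps=0$.}
Take $f_1=1/2$, so that $s_1\in\{0,1\}$. Let $r_1=1-s_1$ and $r_k=0$ for $k\ge2$. Then $|d_1|=1$ and $|v_1|=1/2$. For $k\ge2$, choose $f_k$ with $\beta u_{k-1}+f_k=\sgn d_{k-1}$. This forces $s_k=\sgn d_{k-1}$ and $u_k=0$. Hence $|v_k|=|d_k|=1-\beta|d_{k-1}|\in(0,1)$, so $r\in B_1(f)$ and $\|s\|_1\ge n-1$.

\paragraph{Margins $0<\eps<\mu$.}
Here $\beta\neq1/2$ and $\eps<\beta/2$. Choose $m$ with $\beta^m\le1-\beta$, and let $A_\alpha f=1/2$ at times $1,\dots,m$. The zero train, and each train consisting of one positive unit spike at one of these times, has error at most $1/2$ so far. The corresponding values of $\beta(A_\alpha r)_m$ are $0,\beta^m,\dots,\beta$. They cut $\mathbb R/\Z$ into arcs of length at most $1-\beta<1-2\eps$. So one of them lies at distance more than $\eps$ from $\beta(A_\alpha s)_m$ modulo $1$. Take the corresponding train as $r$, with no further spikes.

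For $k>m$ we maintain the condition $\xi:=\langle\beta d_{k-1}\rangle>\eps$, which holds for $k=m+1$. Through $f_k$ we may prescribe any $v_k\in(-1,1)$. By symmetry assume $\beta d_{k-1}\in\xi+\Z$, so that $d_k\in\xi+\Z$.

If $\beta\xi>\eps$, prescribe $v_k=1/2-\xi$. Then $u_k=\pm1/2$ and $d_k\in\{\xi,\xi-1\}$. Both $\beta\xi$ and $\beta(1-\xi)$ lie in $(\eps,1-\eps)$.

If $\beta\xi\le\eps$, prescribe $v_k=1+\eps-\xi\in(0,1)$. Then $u_k\in\{\eps,\eps-1\}$ and $d_k\in\{\xi-1,\xi-2\}$. For the first value, $\eps<\beta/2\le\beta(1-\xi)<1-\eps$. For the second, the assumption $\eps<\mu$ gives
\begin{align*}
\eps<\beta(2-\xi)<2\beta-\beta\eps<1-\eps&\qquad\text{if }\beta<1/2,\\
1+\eps<2\beta-\eps\le\beta(2-\xi)<2-\eps&\qquad\text{if }\beta>1/2.
\end{align*}

In all cases $\langle\beta d_k\rangle>\eps$, as required. Thus $r\in B_1(f)$ and $\eps<|d_k|<3$ for all $k\ge m$. Choose $j$ with $3\beta^j\le\eps$. As $d$ is multiplied by $\beta$ in each silent step, the encoder fires in every $j$ consecutive steps after time $m$. \hfill$\square$

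\section*{Appendix C: Proof of Theorem~\ref{th:random}}
Let $s=\LIF_\alpha(f)$ and $z_k=\beta u_{k-1}+f_k$. Given the past, $z_k$ is uniform on an interval of length $2K$ inside $(-K-1,K+1)$.

\paragraph{Lower bound.}
Put $\eps=h^*-1$. If $\LIF_\alpha$ and $\LIF^{h^*}_\alpha$ agree before time $k$, they also agree at $k$, unless $|z_k|\in[i,i+\eps)$ for some integer $i\ge1$. This event has probability at most $2(K+1)\eps/(2K)\le2\eps$. So the two outputs coincide with probability at least $1-2n\eps$, and then $\|s\|_1=\opt_1(f)$ by~\eqref{eq:h}.

\paragraph{A block that saves one spike.}
Put $\eta=\beta^2(1-\beta)$, so that $\eta\le\beta/4$ and $\eta\le1-\beta$. Choose $l\ge1$ with $2\sum_{j\ge1}\beta^{l+j/2}\le1/4$. Call a block of $L=l+5$ consecutive steps \emph{good} if $z$ lies in the intervals of the second column below. For a given good block, let $r$ agree with $s$, except that it has a positive unit spike at step~2 and omits the spikes at steps 3 and~5. The remaining columns follow from $d_k=\beta d_{k-1}+r_k-s_k$ and $v=z-s-d$.
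\[
\begin{array}{c|c|c|c|c|c}
\text{step}&z\text{ lies in}&s&r&d&v\text{ lies in}\\\hline
1&(0,\eta)&0&0&0&(0,\eta)\\
2&(\frac12,\frac12+\eta)&0&1&1&(-\frac12,0)\\
3&(1,1+\eta)&1&0&\beta-1&(0,1)\\
4&(-\frac12-\eta,-\frac12)&0&0&\beta(\beta-1)&(-\frac34,-\frac14)\\
5&(-1-\eta,-1)&-1&0&1-\eta&(-1,0)\\
5+i,\ 1\le i\le l&(0,\eta)&0&0&\beta^i(1-\eta)&(-1,1)
\end{array}
\]
Given the preceding rows, all inputs needed to reach the next interval lie in $[-1,1]$. At steps 3 and 5 their modulus is at most $1+\eta-\beta/2$, at steps 2 and 4 at most $1/2+2\eta$, and otherwise at most $\beta+\eta$. Hence a block is good with conditional probability $(\eta/(2K))^L$, whatever the past.

At the $j$th step after the block, $0<d<\beta^{l+j}$. Let $J$ be the first $j\ge1$ at which $u<-1+\beta^{l+j}$, and let $J=\infty$ if there is none. If $J=\infty$, then $|v|<1$ forever. In that case $r$ is admissible and has one unit spike fewer than $s$, for every length $n$ that includes the block.

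For $0<\delta<1$, the event $u_k<-1+\delta$ requires $z_k\in(-i,-i+\delta)$ for some integer $1\le i<K+2$. Its conditional probability is at most $(K+2)\delta/(2K)\le2\delta$. Therefore, for $1\le a\le\beta^{-1/2}$,
\begin{equation}\label{eq:J}
\E\big[a^J1_{\{J<\infty\}}\mid\text{inputs up to the end of the block}\big]\le\sum_{j\ge1}2\beta^{l+j/2}\le\tfrac14 .
\end{equation}

\paragraph{Upper bound.}
Inspect consecutive disjoint blocks until the first good one ends, after $W_1$ steps. Let $J_1$ be its value of $J$. If $J_1<\infty$, start again at time $W_1+J_1$ to obtain $W_2$ and $J_2$, and so on. Given the past, each $W_i/L$ has the same geometric distribution. We can thus fix $a\in(1,\beta^{-1/2}]$ such that $\E[a^{W_i}\mid\text{past}]\le2$.

By~\eqref{eq:J}, there is almost surely a first index $I$ with $J_I=\infty$. Put $\tau=W_1+J_1+\dots+J_{I-1}+W_I$. Successive conditioning gives
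\[
\E\,a^\tau\le\sum_{i\ge1}2^i\,4^{-(i-1)}=4 .
\]
LIF is not extremal for any $n\ge\tau$. Markov's inequality now gives $P_n\le\mathbb P(\tau>n)\le4a^{-n}$. \hfill$\square$

\end{document}
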